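# The Energy–Backlog Tradeoff of Tit-for-Tat Fog Computing with Out-of-Date Information on Latency-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A device with a strongly convex power curve needs a backlog of order $\epsilon^{-1/2}$ to run within $\epsilon$ of its minimum energy. This paper asks how much of that backlog is removed when selfish devices trade work tit-for-tat and hear of each other only after multi-hop delays. We consider any static connected network of $N$ devices, with divisible work, independent bounded arrivals, and links that have a delay but no rate limit or energy cost. The least backlog is shown to be governed by one convex program in the topology. Its value is the largest drop in arrivals that no device can detect in time, and its dual says where to keep reserves of work. The dual yields a distributed algorithm that needs the topology but no traffic statistics. For unit link delays and any fixed $\gamma\in(0,1/2]$, the algorithm attains energy gap $O(\epsilon^{1-\gamma})$ with a backlog that is optimal for gap $\epsilon$, up to multiplicative and additive constants independent of the network. With unit delays, the optimal backlog per device has the exact order $1/(N\sqrt\epsilon)$ plus $\log(1/\epsilon)$ on paths, $\log^{1/3}(1/\epsilon)$ on planar grids, and $\log\log(1/\epsilon)$ on bounded-degree expanders. No network is worse in order than the path.

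**Index Terms**—Fog computing, selfish devices, out-of-date information, energy–delay tradeoff, convex duality

## I. INTRODUCTION

A processor with a convex power curve is most efficient at a steady speed. A device facing random workloads can steady its speed by queueing tasks, which costs delay. In a fog network, it can also lend work to its peers and take work back later. This is difficult to organize. Selfish devices expect every favor to be repaid, and news of a shortage or surplus is out of date by the time it has crossed several hops.

Tit-for-tat constraints were combined with Lyapunov optimization in [1], [2]. Lyu *et al.* [3], whose paper is our starting point, extended this approach to multi-hop fog computing. They showed that outdated tit-for-tat ledgers still permit an energy gap $\epsilon$ with backlog $O(1/\epsilon)$, with constants that grow with the size and diameter of the network. Their analysis leaves open how much delay cooperation can save, and how much of the saving is lost to outdated information.

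For a single queue with strictly convex power, Berry and Gallager [4] proved that gap $\epsilon$ requires backlog $\Omega(\epsilon^{-1/2})$. Neely [5] extended this square-root law to multiuser downlinks and matched it up to a logarithm. In [6], distributed schedulers minimizing the variance of a total service rate were identified. In [7], a network-independent competitive ratio was obtained for the sum of energy and flow time.

Pooling over space is known to be powerful when the controller sees the current state. Tsitsiklis and Xu [8] obtained logarithmic heavy-traffic delay from a small central server. The closest work to ours is by Kanoria, Montanari, Tse and Zhang [9]. They showed that storage and transport together make the cost of random imbalances exponentially or stretched-exponentially small on one- and two-dimensional power grids. Their controller is centralized, transport is instantaneous, and some of their lower bounds rest on a conjecture. Hierarchical control with a current global state has also been used for spatial matching [10] and for balanced allocation on graphs [11], [12].

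This paper treats arbitrary topologies in which both work and information are delayed. We keep the tit-for-tat ledgers, multi-hop delays and average backlog of [3]. Unlike [3], we take the computing energy to be strongly convex, the topology to be static, and the links to have no rate limit or energy cost. In this model the contributions are as follows.

- We bound the optimal backlog of every connected network from above and below by the same convex program, evaluated at two time horizons (Theorems 1 and 2). For unit link delays, the bounds agree up to constants and the replacement of $\epsilon$ by $\epsilon^{1-\gamma}$.
- If link delays are at most $\theta\le\epsilon^{-1/4}$, a backlog of $O(\sqrt\theta\log(1/\epsilon))$ per device suffices on every connected network with $N\ge\epsilon^{-1/2}$. The square-root law moves from the physical queues into the ledgers, where size $\Theta(\epsilon^{-1/2})$ is necessary and sufficient.
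- We find the exact order of the optimal backlog for networks of uniform polynomial or exponential growth with equal link delays $\theta\le\log(1/\epsilon)$. On expanders, outdated information is proved to cost an unbounded factor over current information.
- We show that a bilateral rule on each link prevents a device that cannot discard or hoard work from saving more than $O(\epsilon)$ energy by deviating.

Section II gives the model. Section III develops the algorithm, and Section IV proves the converse. Section V evaluates the bounds and discusses transmission energy. Section VI concludes.

## II. SYSTEM MODEL

The devices $\mathcal N=\{1,\dots,N\}$ form a fixed connected graph, and time is slotted. Each link has an integer delay between $1$ and $\theta$. The delay applies in both directions, to work and messages alike. Let $\tau(i,j)$ be the least total delay between $i$ and $j$, let $\Delta=\max_{i,j}\tau(i,j)$, and let $\mathcal B_i(s)=\{j:\tau(i,j)\le s\}$.

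Device $i$ generates $A_i(t)\in[0,1]$ units of work at slot $t$. Arrivals are independent over devices and slots, and identically distributed over slots. They have mean $\lambda_i$ and variance at least $\mu>0$, so $\lambda_i\ge\mu$. Work is divisible, can be executed by any device, and is not copied.

Executing $x_i(t)\ge0$ units in a slot costs energy $c_i(x_i(t))$. The function $c_i$ is increasing, with $\kappa^{-1}\le c_i'(\lambda_i)\le\kappa$ and

$$\kappa^{-1}z^2\le c_i(\lambda_i+z)-c_i(\lambda_i)-c_i'(\lambda_i)z\le\kappa(z^2+|z|^3),\qquad z\ge-\lambda_i. \tag{1}$$

Quadratic and cubic power curves qualify. A device may also inject $P_i(t)\ge0$ units of dummy work, which costs energy and counts as backlog like genuine work.

The tit-for-tat ledger of device $i$ is the work it has submitted minus the work it has performed:

$$Z_i(t)=\sum_{s=1}^{t}\big[A_i(s)+P_i(s)-x_i(s)\big]. \tag{2}$$

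We count work rather than joules because work can be observed by neighbors. The sum $\sum_iZ_i(t)$ is the total unexecuted work, including work on links. A result can retrace the route of its task, so returning results at most doubles the delay.

A policy is *distributed* if everything that device $j$ holds or does at slot $t$ is determined by

$$\{A_i(s):\ s\le t-\tau(i,j)\} \tag{3}$$

and by random seeds independent of the arrivals. Every protocol that runs over the links has this property.

For a process $V$, write $\overline V=\limsup_{T}\frac1T\sum_{t\le T}\mathbb E V(t)$ and $\|V\|=(\overline{V^2})^{1/2}$. Write $z^\pm=\max\{\pm z,0\}$ and $w(S)=\sum_{j\in S}w_j$. Logarithms are natural. Unless stated otherwise, implicit constants depend only on $\mu$ and $\kappa$, and $\epsilon$ is below a small constant depending only on these.

## III. DISTRIBUTED ONLINE OPTIMIZATION FOR SELFISH DEVICES

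### A. Problem Statement

Let $\epsilon_i=\overline{c_i(x_i)}-c_i(\lambda_i)$ be the energy gap of device $i$. Let $\bar Q=\frac1N\overline{\sum_iZ_i}$ be the backlog per device, which measures the mean delay through Little's law. We study

$$\mathbf P:\quad Q^*(\epsilon)=\inf\ \bar Q\qquad\text{s.t.}\quad \mathbf{C1}:\ \|Z_i\|<\infty\ \ \forall i,\qquad \mathbf{C2}:\ \frac1N\sum_i\epsilon_i\le\epsilon,$$

where the infimum is over distributed policies.

Constraint **C1** is tit-for-tat. It gives $\mathbb EZ_i(t)=O(\sqrt t)$, so $x_i-\lambda_i-P_i$ has time-average zero. By (1),

$$\epsilon_i\ge\kappa^{-1}\,\overline{P_i+(x_i-\lambda_i)^2}\ge0. \tag{4}$$

Hence no tit-for-tat policy can bring device $i$ below $c_i(\lambda_i)$.

For a horizon $H\ge e$, let $s$ range over the integer *ages* $0\le s\le\min\{H,\Delta\}$. Define

$$\Phi(H)=\max\Big\{\frac1N\sum_{i,s}\delta_i(s):\ \ 0\le\delta_i(s)\le1,\ \ \sum_s\sum_{i\in\mathcal B_j(s)}\delta_i(s)^2\le\log H\ \ \forall j\Big\}. \tag{5}$$

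One may read $\delta_i(s)$ as a drop in the arrival rate of device $i$ that occurred $s$ slots ago. Device $j$ can have heard of it only if $i\in\mathcal B_j(s)$. The constraint therefore limits the statistical evidence available to each device.

**Lemma 1.** *For $w\ge0$, let*

$$\Gamma(w)=\frac1N\sum_i\Big[w_i+\sum_s\min\Big\{1,\frac{\log H}{w(\mathcal B_i(s))}\Big\}\Big]. \tag{6}$$

*Then $\Phi(H)\le\Gamma(w)$ for all $w$, and $\Gamma(w^\circ)\le4\Phi(H)$ for some $w^\circ$. Moreover, $1\le\Phi(H)=O(\sqrt\theta\log H)$, and $\Phi(CH)=O(\Phi(H))$ for every constant $C\ge1$.*

*Proof.* Give constraint $j$ the multiplier $w_j/\log H$. The dual function is

$$\frac1N\Big[w(\mathcal N)+\sum_{i,s}\max_{0\le\delta\le1}\Big(\delta-\delta^2\,\frac{w(\mathcal B_i(s))}{\log H}\Big)\Big].$$

For $a\ge0$, the maximum of $\delta-a\delta^2$ on $[0,1]$ lies between $\frac14\min\{1,1/a\}$ and $\min\{1,1/a\}$. Slater's condition holds, so strong duality proves the first claim.

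Taking $\delta_i(0)=1$ and all other entries zero shows $\Phi\ge1$. By connectivity, $|\mathcal B_i(s)|\ge1+\lfloor s/\theta\rfloor$ for $s\le\Delta$. Hence $w_i\equiv\sqrt\theta\log H$ gives $\Gamma(w)=O(\sqrt\theta\log H)$. The last claim holds because the summands in (6) are nonincreasing in $s$. ∎

### B. Distributed Online Operations

Each device runs as if it had a private buffer of size $\epsilon^{-1/2}$. The network emulates these buffers with shared reserves of work, placed according to $w^\circ$. As an imbalance ages, it is spread over larger and larger reserves.

Assume $\theta\le\epsilon^{-1/4}$, and set

$$J=\epsilon^{-1/2},\qquad H=\theta J,\qquad X=\log H.$$

Then $1\le X\le J$. All signals are zero for $t\le0$.

*1) Private Smoothing:* Let $(\mathcal FA)(t)=\epsilon\sum_{s\ge0}(1-\epsilon)^sA(t-s)$. Device $i$ applies classical double exponential smoothing:

$$\hat A_i=(2\mathcal F-\mathcal F^2)A_i,\qquad \zeta_i=A_i-\hat A_i=(I-\mathcal F)^2A_i,\qquad U_i(t)=\sum_{s\le t}\zeta_i(s).$$

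Summation gives $U_i=\frac{1-\epsilon}{\epsilon}\mathcal F(I-\mathcal F)A_i$. The impulse response of $\mathcal F$ has $\ell_1$ norm $1$ and $\ell_2$ norm at most $\sqrt\epsilon$. Thus the map $A\mapsto\zeta$ has Euclidean operator norm at most $4$. Also $\mathbb E\zeta_i(t)\to0$, $\mathbb EU_i(t)\to0$, and

$$|\hat A_i|,|\zeta_i|\le2,\qquad |U_i|\le\epsilon^{-1},\qquad \|\hat A_i-\lambda_i\|\le\tfrac32\sqrt\epsilon,\qquad \|U_i\|\le J. \tag{7}$$

*2) Selection of Hubs:* This step is carried out once, from the topology. Put $w_j=\min\{J,\ w_j^\circ+1+J/N\}$, so that $1\le w_j\le J$ and $w(\mathcal N)\ge J$. Let $W_\ell=4^{\ell-L}J$ for $\ell=0,\dots,L$, with $L$ chosen so that $X\le W_0<4X$. Define

$$r_\ell(i)=\min\{r\ge0:\ w(\mathcal B_i(r))\ge W_\ell\}.$$

Then $r_\ell(i)\le\min\{\Delta,\theta W_\ell\}$ and $r_\ell(i)\le r_\ell(j)+\tau(i,j)$.

For each level $\ell$, scan the devices in increasing order of $r_\ell$. Make $g$ a *hub* of that level if its *core* $K_g=\mathcal B_g(r_\ell(g))$ is disjoint from the cores already chosen at the level. This greedy selection is borrowed from facility location [13]. Every device $i$ then has a level-$\ell$ hub $\pi_\ell(i)$ with

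$$r_\ell(\pi_\ell(i))\le r_\ell(i),\qquad \tau(i,\pi_\ell(i))\le2r_\ell(i). \tag{8}$$

Hubs of different levels are regarded as distinct. Device $i$ is a *source* of the hubs $g_0=\pi_0(i)$ and $g_{\ell+1}=\pi_{\ell+1}(g_\ell)$. We call $g_{\ell+1}$ the parent of $g_\ell$, and $g_L$ a root. Hubs without sources are dropped.

Work sent to or taken from a core is always split in the proportions $p_g(j)=w_j/w(K_g)$ for $j\in K_g$. Outside $K_g$ we set $p_g(j)=0$.

**Lemma 2.** *Let $R_\ell(i)=\sum_{k\le\ell}3^{\ell-k}(1+r_k(i))$. The hubs of device $i$ satisfy*

$$\tau(i,g_\ell)\le2R_\ell(i),\qquad r_\ell(g_\ell)\le R_\ell(i)\le8\theta W_\ell,\qquad r_{\ell+1}(g_\ell)\le R_{\ell+1}(i)-1.$$

*Furthermore,*

$$M:=w(\mathcal N)+\sum_i\sum_\ell R_\ell(i)\frac X{W_\ell}=O(N\Phi(H)+J). \tag{9}$$

*Proof.* Level $0$ follows from (8). We have $R_{\ell+1}=3R_\ell+1+r_{\ell+1}(i)$. By induction, $r_{\ell+1}(g_\ell)\le r_{\ell+1}(i)+2R_\ell\le R_{\ell+1}-1$. Then (8) gives the same bound on $r_{\ell+1}(g_{\ell+1})$, and it gives $\tau(i,g_{\ell+1})\le6R_\ell+2r_{\ell+1}(i)\le2R_{\ell+1}$. The bound $R_\ell\le8\theta W_\ell$ follows from $1+r_k\le2\theta W_k$.

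Summing a geometric series gives $\sum_\ell R_\ell X/W_\ell\le4\sum_k(1+r_k(i))X/W_k$. Here $\sum_kX/W_k\le4/3$, and

$$\sum_kr_k(i)\frac X{W_k}=\sum_{s<r_L(i)}\ \sum_{k:\,W_k>w(\mathcal B_i(s))}\frac X{W_k}\le\frac43\sum_{s<r_L(i)}\min\Big\{1,\frac X{w(\mathcal B_i(s))}\Big\}.$$

These balls have weight below $J$, so $w\ge w^\circ$ on them. Since $r_L(i)\le\min\{H,\Delta\}$ and $w(\mathcal N)\le w^\circ(\mathcal N)+N+J$, Lemma 1 yields (9). ∎

In the next three steps, each pair of devices uses one fixed shortest route in both directions. A shipment that arrives early waits until its stated slot.

*3) Offloading:* Let $d_i=3R_0(i)$. At slot $t$, device $i$ sends $A_i(t)+\hat A_i(t)^-$ to the core of $g_0$. At slot $t+d_i$, the core takes this into stock and sends back $\hat A_i(t)^+$, which reaches $i$ at slot $t+2d_i$. The stock of the core changes by $\zeta_i(t)$. Unless $g_0$ is a root, it adds this term to its *open batch*.

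*4) Rebalancing:* A hub $g$ of level $\ell<L$, with parent $g'$, closes its open batch every $T_g=4r_{\ell+1}(g)+1$ slots. Let $z$ be the sum of the batch.

During the next $T_g$ slots, $z$ is announced to $K_g\cup K_{g'}$. Then each $j\in K_g$ sends $z\,p_g(j)p_{g'}(j')$ to each $j'\in K_{g'}$, with the direction reversed if $z<0$. These shipments enter stock $T_g$ slots later. At that slot the terms of the batch join the open batch of $g'$, or *reach the root* if $g'$ is one. By (8), all distances involved are below $T_g$.

*5) Speed Correction:* Consider a root $g$ with $n$ sources, and put $D_i=3R_L(i)$. By Lemma 2, this bounds the distance from source $i$ to every device of $K_g$. The root computes $y(t)=\sum_i\zeta_i(t-D_i)$ over its sources. With $\Psi(u)=-\log(1-u^2/J^2)$, $\nu=200n$ and $u(0)=0$, it sets

$$u(t)=\arg\min_{|u|<J}\Big\{\Psi(u)+\frac{(u(t-1)+y(t)-u)^2}{2\nu}\Big\},\qquad \rho(t)=y(t)-u(t)+u(t-1). \tag{10}$$

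If $\rho(t)>0$, the core sends $\rho(t)/n$ to each source $i$ at slot $t+2D_i$, for delivery at $t+3D_i$. If $\rho(t)<0$, source $i$ sends $|\rho(t)|/n$ at slot $t+D_i$, and this enters the stock of the core at $t+2D_i$.

**Lemma 3.** *The correction satisfies $|\rho(t)|\le2n$ and $\|\rho\|=O(n\sqrt\epsilon)$.*

*Proof.* See Appendix A. ∎

*6) Reserves and Execution:* For a hub $g$ of level $\ell$, let $q_g=p_g+p_{g'}$ if it has a parent $g'$, and $q_g=p_g$ otherwise. Define

$$v_g=25\sum_{i\text{ source of }g}R_{\min\{\ell+1,L\}}(i),\qquad \sigma_j^2=\sum_gv_g\,q_g(j)^2,$$

$$b_j=7\sum_gq_g(j)\sqrt{v_g}+97w_j+\frac{X\sigma_j^2}{w_j}. \tag{11}$$

In a finite start-up phase, every device injects $\bar b=\frac1N\sum_jb_j$ units of dummy work. These are routed so that device $j$ holds $b_j$. Arrivals during this phase are executed at once, and the clock then restarts.

Let $S_j(t)$ be $b_j$ plus everything that Steps 3–5 have put into the stock of $j$, minus everything they have taken from it. This number can be negative, and the device physically keeps $S_j(t)^+$. After all shipments of slot $t$, device $i$ is left with

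$$e_i(t)=\hat A_i(t-2d_i)^+-\hat A_i(t)^-+\frac{\rho(t-3D_i)^+-\rho(t-D_i)^-}{n}-S_i(t)^-+S_i(t-1)^-, \tag{12}$$

where $\rho$ and $n$ belong to its root. It executes $x_i(t)=e_i(t)^+$ and injects $P_i(t)=e_i(t)^-$. Every shipment can therefore be made on every sample path.

We refer to Steps 1–6 as **Algorithm 1**. It obeys (3), and it uses neither the arrival laws nor the functions $c_i$.

### C. Performance Analysis

The main estimate says that the reserves are small in total and are rarely exhausted.

**Lemma 4.** *We have $\sum_jb_j=O(M)$. For all large $t$, every $j$ and $k\in\{1,2,3\}$, we have $\mathbb E[(S_j(t)^-)^k]=O(\epsilon)$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\theta\le\epsilon^{-1/4}$. On every connected network, Algorithm 1 gives every device $\epsilon_i=O(\epsilon)$ and $\|Z_i\|=O(\epsilon^{-1/2})$, and*

$$\bar Q=O\Big(\Phi(\theta\epsilon^{-1/2})+\frac1{N\sqrt\epsilon}\Big)=O\Big(\sqrt\theta\,\log\frac1\epsilon+\frac1{N\sqrt\epsilon}\Big). \tag{13}$$

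*The same bounds hold for $Q^*(\epsilon)$.*

*Proof.* Sum (12) over time, and use $\sum_{s\le t}\rho(s)=\sum_{i'}U_{i'}(t-D_{i'})-u(t)$, where $i'$ ranges over the sources of the root. This gives

$$\begin{aligned}Z_i(t)={}&\bar b+U_i(t)-\frac1n\sum_{i'}U_{i'}(t-3D_i-D_{i'})+\frac{u(t-3D_i)}n\\&+\sum_{t-2d_i<s\le t}\hat A_i(s)^++\frac1n\sum_{t-3D_i<s\le t-D_i}\rho(s)^-+S_i(t)^-.\end{aligned} \tag{14}$$

The means of the $U$ terms tend to zero. By Lemmas 3 and 4,

$$\overline{Z_i}\le\bar b+J/n+4d_i+O(D_i/J)+O(\epsilon).$$

Each term sums over $i$ to $O(M)$. For $J/n$, this is because the root cores are disjoint and each has weight at least $J$. For $d_i$ and $D_i/J$, use levels $0$ and $L$ in (9). Lemmas 1 and 2 now give (13).

We have $\bar b=O(J)$, $d_i=O(\theta X)=O(J)$ and $D_i/J=O(\theta)$. Taking norms in (14) and using (7) gives $\|Z_i\|=O(J)$.

By (7), (12) and Lemma 3, $e_i-\lambda_i$ is a process bounded by a constant and of norm $O(\sqrt\epsilon)$, plus the two $S_i^-$ terms. Lemma 4 then shows that its second and third absolute moments have time-average $O(\epsilon)$. For every real $e$,

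$$c_i(e^+)\le c_i(\lambda_i)+c_i'(\lambda_i)(e-\lambda_i)+O\big((e-\lambda_i)^2+|e-\lambda_i|^3\big). \tag{15}$$

For $e\ge0$ this is (1). For $e<0$ it follows from $c_i(0)\le c_i(\lambda_i)$ and $\lambda_i-e\ge\mu$. The linear term averages to zero because $\|Z_i\|<\infty$. Hence $\epsilon_i=O(\epsilon)$.

Running the algorithm with $\epsilon/C$, for a large constant $C$, satisfies **C2**. By Lemma 1 this changes (13) only by a constant factor. ∎

Tit-for-tat can be enforced without trusting any report.

**Proposition 1.** *There is a number $B_0$, depending on the network and $\epsilon$, with the following property. Let each device refuse work from a neighbor if the net work received over their link would exceed $B_0$. No refusal occurs when all devices follow Algorithm 1.*

*Suppose a coalition deviates arbitrarily, except that it discards no work and holds $o(t)$ expected work at slot $t$. Then some member $i$ has $\overline{c_i(x_i)}\ge c_i(\lambda_i)$, and so saves at most $O(\epsilon)$ energy.*

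*Proof.* Under Algorithm 1, the net amount shipped between two devices is a fixed linear combination of delayed values of the $U_i$ and $u$, plus bounded start-up and in-flight terms. By (7) it is bounded on every sample path. So is the net work on each link, and we let $B_0$ exceed this bound.

A coalition can pass at most $B_0$ net units over each link that leaves it. Its members must therefore execute $t\sum_i\lambda_i-o(t)$ units in expectation by slot $t$. Some member has $\overline{x_i}\ge\lambda_i$, and (1) completes the proof. ∎

The proposition concerns energy only. It does not prevent a device from giving its own tasks priority.

## IV. FUNDAMENTAL LIMITS UNDER OUT-OF-DATE KNOWLEDGE

An efficient device almost never slows down. It therefore keeps its speed even when arrivals drop across the whole network, provided that the drop looks plausible from where it stands. The missing work must come out of the backlog. We make this precise by applying a standard change of measure to the view of each device separately.

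**Lemma 5.** *Let $\delta_i(s)\in[0,1]$, $0\le s<n$, satisfy $\sum_s\sum_{i\in\mathcal B_j(s)}\delta_i(s)^2\le Y$ for every $j$. Every policy feasible for $\mathbf P$ has*

$$\bar Q\ge\frac\mu N\sum_{i,s}\delta_i(s)-n\,e^{Y/8}\sqrt{2\kappa\epsilon}. \tag{16}$$

*Proof.* Split the executed work as $x_j=x_j^{\rm gen}+x_j^{\rm dum}$, and let $I_j=(\lambda_j-x_j^{\rm gen})^+$. Then $I_j\le|x_j-\lambda_j|+\min\{1,x_j^{\rm dum}\}$, so $I_j^2\le2(x_j-\lambda_j)^2+2x_j^{\rm dum}$. No more dummy work is executed than is injected. Hence (4) and **C2** give

$$\frac1N\,\overline{\textstyle\sum_jI_j^2}\le2\kappa\epsilon. \tag{17}$$

Let $G(t)\le\sum_iZ_i(t)$ be the genuine backlog. For $t_0\ge n$, conservation of work gives

$$0\le G(t_0)\le G(t_0-n)+\sum_{j}\sum_{t_0-n<t\le t_0}\big[A_j(t)-\lambda_j+I_j(t)\big]. \tag{18}$$

Form a new product measure, with expectation $\widetilde{\mathbb E}$, by multiplying the law of each $A_i(t_0-s)$ by the density $1-\delta_i(s)(A_i(t_0-s)-\lambda_i)$. This lowers its mean by at least $\mu\delta_i(s)$. The second moment of the density is at most $1+\delta_i(s)^2/4$. The law of $G(t_0-n)$ is unchanged.

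For $t\le t_0$, condition (3) shows that $I_j(t)$ depends on $A_i(t_0-s)$ only if $i\in\mathcal B_j(s)$. All other densities integrate to one. The product of the remaining densities has second moment at most $e^{Y/4}$. By the Cauchy–Schwarz inequality,

$$\widetilde{\mathbb E}I_j(t)\le e^{Y/8}\big(\mathbb EI_j(t)^2\big)^{1/2}.$$

Applying $\widetilde{\mathbb E}$ to (18) yields

$$\mu\sum_{i,s}\delta_i(s)\le\mathbb EG(t_0-n)+e^{Y/8}\sum_j\sum_{t_0-n<t\le t_0}\big(\mathbb EI_j(t)^2\big)^{1/2}.$$

Divide by $N$ and average over $t_0$. Concavity of the square root and (17) give (16). ∎

**Theorem 2.** *For every connected network and every $\gamma\in(0,1/2]$,*

$$1+Q^*(\epsilon)=\Omega\Big(\sqrt\gamma\;\Phi\big(\epsilon^{-(1-\gamma)/2}\big)+\frac1{N\sqrt\epsilon}\Big). \tag{19}$$

*Every policy feasible for $\mathbf P$ also has $\max_i\|Z_i\|=\Omega(\epsilon^{-1/2})$. Both bounds apply to policies that know all arrival laws and energy functions.*

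*Proof.* Let $H=\epsilon^{-(1-\gamma)/2}$. Multiply an optimizer of (5) by $\sqrt\gamma$, and apply Lemma 5 with $n\le2H$ and $Y=\gamma\log H$. The last term of (16) is $O(\epsilon^{\gamma/2-\gamma/16})=O(1)$. This proves the first term of (19).

For the second term, take $n=\lfloor\mu^2/(16\kappa N\epsilon)\rfloor$. If $n=0$, then $1/(N\sqrt\epsilon)=O(1)$. Otherwise take $\delta_i(s)=(Nn)^{-1/2}$ and $Y=1$. Then (16) gives $\bar Q\ge\frac\mu2\sqrt{n/N}=\Omega(1/(N\sqrt\epsilon))$. This is the law of [4] for the network viewed as one queue.

Finally, choose $i$ with $\epsilon_i\le\epsilon$, and let $\Xi$ be the sum of $A_i-\lambda_i$ over any $n$ consecutive slots. We have $\mathbb E\Xi=0$, $\mathbb E\Xi^2\ge\mu n$ and $\mathbb E\Xi^4\le3n^2$. Hölder's inequality gives

$$\mathbb E\Xi^+=\mathbb E\Xi^-\ge c_0\sqrt n,\qquad c_0=\mu^{3/2}/4. \tag{20}$$

By (2) and (4), $c_0\sqrt n\le2\|Z_i\|+n\sqrt{\kappa\epsilon}$. Take $n=\lfloor c_0^2/(4\kappa\epsilon)\rfloor$. ∎

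Theorems 1 and 2 together give a guarantee for each individual network.

**Corollary 1.** *Let $\theta=1$ and $\gamma\in(0,1/2]$. On every connected network, Algorithm 1 with parameter $\epsilon^{1-\gamma}$ has gap $O(\epsilon^{1-\gamma})$ and backlog $O\big(\gamma^{-1/2}(1+Q^*(\epsilon))\big)$.*

## V. EVALUATION ON NETWORK FAMILIES

The slack $\gamma$ disappears when the network grows regularly. Let $V_i(k)$ be the number of devices within $k$ hops of $i$, and put $\Lambda=\log(1/\epsilon)$.

**Corollary 2.** *Let every link have delay $\theta\le\Lambda$. Suppose one of the following growth conditions holds, with a constant $a\ge1$, for all $i$ and all $k$ up to the hop diameter. Then*

$$1+Q^*(\epsilon)=\Theta\Big(\phi+\frac1{N\sqrt\epsilon}\Big),$$

*where the constants may also depend on $a$ and $m$.*

| Growth | Examples | $\phi$ |
|---|---|---|
| $V_i(k)\le a(k+1)$ | paths, rings | $\sqrt\theta\,\Lambda$ |
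| $a^{-1}\le V_i(k)/(k+1)^m\le a$, with $m>1$ | $m$-dimensional grids of equal sides | $\theta^{m/(m+1)}\Lambda^{1/(m+1)}$ |
| $e^{k/a}\le V_i(k)\le e^{ak}$ | bounded-degree expanders | $\theta\log(2\Lambda/\theta)$ |

*Proof.* Use Theorem 1, and Theorem 2 with $\gamma=1/2$. In both, $\log H=\Theta(\Lambda)$ and $|\mathcal B_i(s)|=V_i(\lfloor s/\theta\rfloor)$.

For the upper bounds, substitute $w_i\equiv\phi$ in (6) in the first two cases, and $w_i\equiv\theta$ in the third. Each choice gives $\Gamma(w)=O(\phi)$.

For the lower bounds, take a small constant $c$ and choose, respectively:

- $\delta_i(s)=c\sqrt\theta/(s+\theta)$ for $s\le\epsilon^{-1/4}$;
- $\delta_i(s)=c$ for $s<\phi$;
- $\delta_i(s)=c$ for $s<\theta\big(1+\lfloor a^{-1}\log(\Lambda/\theta)\rfloor\big)$.

In each case the constraint sums in (5) are $O(c^2\Lambda)$ and the objective is $\Omega(\phi)$. If these ages exceed $\Delta$, the growth condition forces $N=O(\epsilon^{-1/4})$, and then $1/(N\sqrt\epsilon)$ dominates $\phi$. ∎

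On expanders, the growth of $\phi$ is caused by outdated information rather than by the travel time of work.

**Proposition 2.** *Let $\theta=1$, let all degrees be at most $a$, and let at least $\min\{|S|,N-|S|\}/a$ links leave every set $S$. A controller that sees all current arrivals attains gap $O(\epsilon)$ under **C1** with $\bar Q=O(a^2+1/(N\sqrt\epsilon))$, although work still moves one hop per slot.*

*Proof.* Run (10) with $n=N$ and $y(t)=\sum_i\zeta_i(t)$. Set $e_i=\hat A_i+\rho/N$, $x_i=e_i^+$ and $P_i=e_i^-$.

The imbalances $\zeta_i-y/N$ sum to zero and have magnitude at most $4$. By the max-flow min-cut theorem, they are the net outflows of a flow of at most $4a$ on each link. Ship this flow in the current slot, with each unit moving one hop.

Start every device with a dummy stock $b=4a^2+J/N$. Counting the work in flight toward it, which is at most $4a^2$, each device then holds $b+u(t)/N$. No stock is ever negative, and $\bar Q\le b+J/N$. The ledgers are bounded by (7). Lemma 3, whose proof allows zero lags, and (15) give the gap. ∎

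For $N\ge\epsilon^{-1/2}$ this backlog is constant, whereas every distributed policy needs $\Omega(\log\log(1/\epsilon))$.

*Remark (transmission energy).* Let $F$ be the average work placed on links per device and slot. Work on a link is backlog, so $F\le\bar Q$. Conversely, a shortfall $\Xi^-$ in a device's own arrivals must be met by its holdings, by inflow, or by slowing down. By (17) and (20), $c_0\sqrt n\le\bar Q+n(F+\sqrt{2\kappa\epsilon})$ for every $n$. Therefore

$$\Omega\big(1/(1+\bar Q)\big)-\sqrt{2\kappa\epsilon}\le F\le\bar Q.$$

Suppose that a hop costs energy $\eta$ per unit of work, including the return of its result. The guarantees of Theorem 1 survive if $\eta\bar Q=O(\epsilon)$. A polylogarithmic backlog is impossible if $\eta/\epsilon$ grows faster than every power of $\log(1/\epsilon)$. Cheap links are thus necessary for these gains.

## VI. CONCLUSION

For static networks limited by latency, the energy–backlog tradeoff of tit-for-tat fog computing was bounded on both sides by one convex program. Its primal solution is a drop in arrivals hidden by outdated information, and its dual solution places the reserves that withstand such drops. With bounded link delays and at least $\epsilon^{-1/2}$ devices, the backlog falls from order $\epsilon^{-1/2}$ to at most order $\log(1/\epsilon)$ on every topology.

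For irregular networks the two bounds use different horizons, and we have not closed that gap. Mobility, link rate limits, correlated arrivals and delay guarantees for individual devices are also outside the present analysis.

## APPENDIX A: PROOF OF LEMMA 3

The optimality condition in (10) is $\rho(t)=\nu\Psi'(u(t))$, and $\Psi'$ is increasing. We have $|y|\le2n$. If $\rho(t)>2n$, then $u(t)<u(t-1)$, and so $\rho(t)<\rho(t-1)$. Since $\rho(0)=0$, induction and symmetry give $|\rho|\le2n$. In particular, $\Psi(u(t))$ is bounded.

Write $y=\xi+\beta$, where $\xi(t)=\sum_{i:\,t>D_i}(A_i(t-D_i)-\lambda_i)$. The variable $\xi(t)$ is centered and independent of $u(t-1)$. With $v=2n$, it satisfies $\mathbb E\xi^2\le v$ and $\mathbb E\xi^4\le v^2$. Note that $\nu=100v$, and that $\|\beta\|\le\frac32n\sqrt\epsilon$ by (7).

Condition on $u(t-1)=u$. Put $a=J-|u|$ and $\xi'=\xi\,\mathbf 1\{|\xi|\le a/2\}$. From $\Psi'(u)=(J-u)^{-1}-(J+u)^{-1}$ we obtain

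$$|\Psi'(u)|\le\frac1a\le|\Psi'(u)|+\frac1J,\qquad \Psi''\le\frac8{a^2}\ \text{ on }[u-a/2,\,u+a/2].$$

Also $|\mathbb E\xi'|\le2v/a$ and $\mathbb E(\xi-\xi')^2\le4v^2/a^2$. Taylor's formula gives $\mathbb E\Psi(u+\xi')\le\Psi(u)+6v/a^2$.

Comparing the minimizer in (10) with the point $u+\xi'$ gives

$$\Psi(u(t))+\frac{\rho(t)^2}{2\nu}\le\Psi(u+\xi')+\frac{(\xi-\xi')^2+\beta(t)^2}\nu.$$

Take expectations and use $a^{-2}\le2\rho(t-1)^2/\nu^2+2/J^2$. Then

$$\mathbb E\Psi(u(t))+\frac{\mathbb E\rho(t)^2}{2\nu}\le\mathbb E\Psi(u(t-1))+\frac{\mathbb E\rho(t-1)^2}{4\nu}+\frac{14v}{J^2}+\frac{\mathbb E\beta(t)^2}\nu.$$

Since $\Psi\ge0$, telescoping yields $\|\rho\|^2\le5600v^2/J^2+4\|\beta\|^2=O(n^2\epsilon)$.

## APPENDIX B: PROOF OF LEMMA 4

*Total reserve.* For a hub $g$ of level $\ell$, we have $\sum_jq_g(j)\le2$ and $q_g(j)\le2w_j/W_\ell$. By (9), $\sum_gv_gX/W_\ell=O(M)$. Therefore

$$\sum_j\frac{X\sigma_j^2}{w_j}\le4\sum_g\frac{v_gX}{W_\ell}=O(M).$$

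Next, $2\sqrt{v_g}\le v_gX/W_\ell+W_\ell/X$. The cores of one level are disjoint, so the terms $W_\ell/X$ of that level sum to at most $w(\mathcal N)/X$. There are $L+1\le2X$ levels. Hence $\sum_g\sqrt{v_g}=O(M)$, and (11) gives $\sum_jb_j=O(M)$.

*Batches.* Fix a slot $t$. The batching schedule is deterministic. A term $\zeta_i(s)$ enters level $0$ at age $3R_0(i)$. It spends at most $3T_{g_\ell}\le12R_{\ell+1}(i)$ slots at each level $\ell<L$. Since $R_{\ell+1}\ge3R_\ell$, it leaves level $\ell$ by age $19R_{\ell+1}(i)$, and it reaches the root by age $19R_L(i)$.

A non-root hub $g$ has at most three live batches: one open, one being announced and one in transit. Together they contain at most $v_g$ terms, and no term belongs to two live batches.

Before dispatch, a live batch with sum $z$ contributes $z\,p_g(j)$ to $S_j(t)$. In transit, it contributes $0$ if $z\ge0$, and $-|z|q_g(j)$ if $z<0$. Its contribution is thus always at least $-|z|q_g(j)$.

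*Roots.* Let $g$ be a root with $n$ sources, and let $\Sigma$ be the sum of the terms that have reached it. It contributes to $S_j(t)$ the fraction $p_g(j)$ of

$$\Sigma-\frac1n\sum_i\sum_{s\le t-2D_i}\rho(s)=\frac1n\sum_iu(t-2D_i)+z_g,$$

where

$$z_g=\frac1n\sum_i\Big[\Sigma-\sum_{i'}U_{i'}(t-2D_i-D_{i'})\Big].$$

Old terms cancel in the $i$th bracket. At most $\sum_{i'}(19R_L(i')+6R_L(i))$ terms remain, each with coefficient $\pm1$. By convexity, $z_g$ is a linear form in $\zeta$ whose squared coefficients sum to at most $v_g$. We regard $z_g$ as the single live batch of the root.

Device $j$ lies in at most one root core, and there $|u|\,p_g(j)\le Jp_g(j)\le w_j$. Altogether,

$$S_j(t)\ge b_j-w_j-Y_j,\qquad Y_j=\sum_gq_g(j)\sum_{z\text{ live at }g}|z|. \tag{21}$$

*Concentration.* We bound all levels together, because a separate safety margin for each level would lose a factor $\sqrt X$ on a path. A related joint treatment of levels, by a different method, appears in [12].

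Every live $z$ at $g$ has standard deviation at most $2\sqrt{v_g}$. Its mean tends to zero, since it involves only terms of bounded age. For large $t$ we therefore have $\mathbb EY_j\le7\sum_gq_g(j)\sqrt{v_g}$.

The function $Y_j$ is convex in $\zeta$. Apply the Cauchy–Schwarz inequality separately to the disjoint non-root batches and to the root. This shows that $Y_j$ is $\sqrt2\,\sigma_j$-Lipschitz in $\zeta$, and hence $4\sqrt2\,\sigma_j$-Lipschitz in the arrivals.

We use the convex concentration inequality [14, Theorem 6.10]. It states that a convex function $f$ of independent $[0,1]$-valued variables, with Euclidean Lipschitz constant $K$, satisfies $\Pr\{f>\mathbb Ef+a\}\le e^{-a^2/(2K^2)}$ for $a>0$.

If $\sigma_j=0$, then $Y_j=0$ and $S_j(t)\ge0$. Otherwise, for $s\ge0$, take $a=X\sigma_j^2/w_j+96w_j+s$. Then $a^2\ge4X\sigma_j^2(96+s/w_j)$. By (11) and (21),

$$\Pr\{S_j(t)^->s\}\le\exp\Big(-\frac{a^2}{64\sigma_j^2}\Big)\le\exp\Big(-6X-\frac{Xs}{16w_j}\Big)\le J^{-6}e^{-s/(16J)}.$$

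Integration gives $\mathbb E[(S_j(t)^-)^k]=O(J^{k-6})=O(\epsilon)$ for $k\le3$.
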